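# Sharp prophet inequalities for the top–down strategy with hierarchical treatments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hierarchical outcome-weighted angle-based learning embeds a tree of treatments with edge lengths that shrink by a factor $\delta$ per layer, and assigns a treatment by descending the tree. Its theory assumes that the best treatment lies in the class with the best average reward at every layer. We ask how much the descent loses without this assumption, when the embedding describes the treatment effects exactly. For Gaussian effects, a change of intercepts secures a fraction $\sqrt{1-\delta^{-2}}$ of the optimal gain on every tree. Reading $h$ layers at each step secures $\sqrt{1-\delta^{-2h}}$. These constants are sharp, and they carry over to a closed form estimator at every sample size. For Gaussian effects that are uncorrelated but dependent across classes, the sharp coefficient is $(1-2/\delta)_+$, up to an additive constant, for every $h$. For independent symmetric effects, we characterize the distributions that admit a guarantee uniform over trees.

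**Keywords and phrases:** Exact label embedding, individualized treatment rule, lookahead, prophet inequality, Sudakov–Fernique inequality.

## 1. Introduction

An individualized treatment rule (ITR) recommends a treatment from a patient's covariates. Outcome weighted learning [15] estimates such a rule by weighted classification, and angle-based classification [14] handles many categories through the vertices of a simplex. Treatments often come in classes and subclasses. For this setting, Fan et al. [6] proposed hierarchical outcome-weighted angle-based learning (HOAL). It combines the exact label embedding of [5] with the top–down strategy, which chooses a class, then a subclass, and so on.

The Fisher consistency of HOAL rests on a dominating path assumption: at each layer, the class containing the best treatment has the best average reward. This can fail even when distances between embedded points equal the $L^2$ distances between the reward functions. On a deep binary tree with Gaussian effects, it fails for nearly all patients (Proposition 2). This raises a question. *If the embedding is right, what fraction of the benefit of individualization does a top–down rule retain?*

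A rule that commits to a class before reading the contrasts inside it resembles the gambler in a prophet inequality [8], and the optimal ITR is the prophet. For general feasibility constraints, the gambler's loss grows with the size of the problem [3], and hard instances have been built from paths in trees with geometrically decreasing rewards [12]. Merlis, Baudry and Perchet [11] computed the value of reward lookahead under worst-case distributions. Their ratios deteriorate with the horizon and the number of actions. Laidlaw, Russell and Dragan [9] studied an analogue of the dominating path assumption in reinforcement learning. Jerge and Jana [7] control the gap between the best leaf of a subtree and its mean through a Lipschitz condition.

The closest work on Gaussian trees is by Addario-Berry and Maillard [1]. They showed that greedy search in long blocks is asymptotically optimal on the complete binary tree when the variances decrease on the scale of its depth. For general trees, majorizing measures determine the expected maximum up to constants [13]. To our knowledge, no sharp comparison was known for a fixed lookahead on arbitrary trees.

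We make three contributions. Firstly, we find the exact worst-case fraction for Gaussian effects and every lookahead. At the value $\delta=\sqrt5$ recommended in [6], it is 89.4% with one layer and 98.0% with two, whatever the number of treatments. Secondly, we show that dependence between classes creates a threshold at $\delta=2$, which no fixed lookahead removes. Thirdly, we give a necessary and sufficient condition on the tails of independent effects.

Section 2 introduces the rules, Section 3 states the results, and Section 4 gives an example. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

In this section, we express the rewards in the coordinates of the embedding and define the rules to be compared.

### 2.1. Rewards in the exact label embedding

The treatments are the leaves of a finite tree with root $o$. Each nonleaf node $v$ has a set $\mathrm{Chi}(v)$ of $q_v\ge2$ children, called a *sibling group*. The depth of $u$ is $|u|$, with $|o|=0$. We write $w\preceq u$ if $w\neq o$ lies on the path from $o$ to $u$.

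Let $\delta>1$ and $L_m=\delta^{1-m}$. The embedding of [5] is $\xi_u=\sum_{w\preceq u}\eta_w\in\mathbb R^K$, where $K+1$ is the number of leaves. In each sibling group, the vectors $\eta_c$ form a regular simplex centered at zero with $\|\eta_c\|=L_{|c|}$. Different groups span orthogonal subspaces.

Let $R(x,a)$ be the expected reward of treatment $a$ at covariates $x$. For a nonleaf node $v$, let $R(x,v)$ be the average of $R(x,c)$ over its children. This is the mean reward of class $v$ under the *branching design*, which splits patients equally at each node. Denote by $\nu(u)$ the fraction of patients that this design sends through $u$.

Define the *increments* $Z_c(x)=R(x,c)-R(x,\mathrm{Par}(c))$. They sum to zero in each sibling group. Hence there is a unique $f^\circ(x)\in\mathbb R^K$ with $Z_c(x)=\langle f^\circ(x),\eta_c\rangle$, and
$$R(x,u)-R(x,o)=S_u(x):=\sum_{w\preceq u}Z_w(x)=\langle f^\circ(x),\xi_u\rangle .$$
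We write $Z_u$ and $S_u$ for the values at a random patient $X$. The *gain* of an ITR $\mathcal D$ over the branching design, and the optimal gain, are
$$\mathcal G(\mathcal D)=E\,S_{\mathcal D(X)},\qquad \mathcal G^*=E\max_aS_a .$$

Given a decision function $f$, the top–down rule $\mathcal D_f$ moves from each node to the child maximizing $\langle f(x),\eta_c\rangle$. Under the branching design and the linear loss, the population minimizer of HOAL is proportional to $\sum_vq_v\sum_{c\in\mathrm{Chi}(v)}R(x,c)\eta_c$ [6, Appendix C.3]. Its inner product with $\eta_c$ is $Z_c(x)$ times a positive factor shared by siblings. The target of HOAL is therefore $\mathcal D_{f^\circ}$, and the dominating path assumption says that this rule is optimal.

Suppose that $Ef^\circ(X)=0$. Then the embedding reproduces the distances between treatments,
$$E\{R(X,a)-R(X,a')\}^2=\|\xi_a-\xi_{a'}\|^2\quad\text{for all }a,a',$$
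exactly when $\mathrm{Cov}\,f^\circ(X)=I_K$. This holds if
$$Z_c=L_{|c|}\sqrt{\frac{q_v}{q_v-1}}\,(Y_c-\bar Y_v),\qquad c\in\mathrm{Chi}(v),\tag{2.1}$$
where the $Y_c$ are i.i.d. and symmetric with unit variance, and $\bar Y_v$ is their average over $\mathrm{Chi}(v)$. Standard normal $Y_c$ give $f^\circ(X)\sim N(0,I_K)$, which we call the *isotropic model*.

### 2.2. Top–down rules with continuation values

**Definition 1.** *An ITR is an $h$-layer rule if, for every $m$, its choice of a node at depth $m$ depends only on the increments at depths at most $m+h-1$. The largest gain of an $h$-layer rule is denoted by $\mathcal G_h$.*

The rule $\mathcal D_{f^\circ}$ is a one-layer rule, but it gives a class no credit for the choices that remain inside it. Backward induction supplies this credit. Let $\mathcal F_j$ be generated by the increments at depths at most $j$. Set $W_a=B_a=0$ at the leaves, and define
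$$W_v=\max_{c\in\mathrm{Chi}(v)}(Z_c+B_c),\qquad B_v=E(W_v\mid\mathcal F_{|v|+h-1}).\tag{2.2}$$

**Proposition 1.** *The rule that moves to the child maximizing $Z_c+B_c$ is an optimal $h$-layer rule, and $\mathcal G_h=EW_o$. If the sibling groups are independent, then $W_v$ depends only on the increments in the $h$ generations below $v$, and $B_v$ only on those in the first $h-1$ of them.*

For $h=1$ and independent groups, the $B_c$ are constants. The optimal rule is then $\mathcal D_{f^\circ+b}$, where $\langle b,\eta_c\rangle$ equals $B_c$ minus its average over the sibling group. Only the intercept changes, so a linear rule stays linear. In the isotropic model, each $B_v$ is the expected maximum of independent normal variables, a one-dimensional integral.

### 2.3. A closed form estimator

Consider a stratified trial with $n_i$ patients at covariate value $x_i$, for $i=1,\dots,s$. Exactly $n_i\nu(a)$ of them receive treatment $a$, and the outcomes have independent $N(0,\tau^2)$ errors.

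Give the coordinates of $f^\circ$ independent centered Gaussian process priors with kernel $k$. This is the prior corresponding to a ridge penalty of the kind used in HOAL. It makes $f^\circ(x)$ spherical at each $x$, with no condition on the covariate distribution. The baseline $R(\cdot,o)$ is an arbitrary fixed function.

Let $\bar R_u\in\mathbb R^s$ collect, by stratum, the mean outcomes of the patients whose treatment path contains $u$. Put $H=(k(x_i,x_j))$, $k_x=(k(x,x_i))$ and $N=\mathrm{diag}(n_i)$. For $c\in\mathrm{Chi}(v)$, define
$$\hat Z_c(x)=k_x^\top(H+\lambda_vN^{-1})^{-1}(\bar R_c-\bar R_v),\qquad \lambda_v=\frac{\tau^2(q_v-1)}{\nu(v)L_{|v|+1}^2}.\tag{2.3}$$
Let $\hat{\mathcal D}_h(x)$ be the rule of Proposition 1 for the increments $\hat Z_c(x)$. The expectations in (2.2) use their marginal Gaussian law, given in Appendix B.3.

## 3. Statistical theory

In this section, we first treat Gaussian effects. We then remove independence and normality in turn.

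### 3.1. Gaussian effects

**Assumption 1.** *The increments are centered and jointly Gaussian. Different sibling groups are independent, and siblings are nonpositively correlated. The standard deviations $s_u$ of the increments satisfy $s_w\le s_u/\delta$ whenever $w$ is a child of $u\ne o$.*

The isotropic model satisfies Assumption 1, and so do models whose effects decay faster or at different rates in different branches.

**Theorem 1.** *Let $\delta>1$ and $h\ge1$. Under Assumption 1, every tree satisfies*
$$\mathcal G_h\ \ge\ \sqrt{1-\delta^{-2h}}\;\mathcal G^*.$$
*In the isotropic model, the infimum of $\mathcal G_h/\mathcal G^*$ over trees equals $\sqrt{1-\delta^{-2h}}$.*

The unread layers have relative scale $\delta^{-h}$, but the relative loss is only about $\delta^{-2h}/2$. This holds however many treatments those layers contain.

**Remark 1.** *If the increments have nonzero means, the inequality still holds with gains measured from the worst fixed treatment. If $\delta\le1$, the infimum in Theorem 1 is zero for every $h$.*

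Call a tree *layer-regular* if nodes of equal depth have equally many children. The next result describes the uncorrected target of HOAL.

**Proposition 2.** *In the isotropic model, the following hold.*

1. *The infimum of $\mathcal G(\mathcal D_{f^\circ})/\mathcal G^*$ over layer-regular trees is $\sqrt{1-\delta^{-2}}$.*
2. *Its infimum over all trees of depth two is zero.*
3. *On the complete binary tree of depth $d$, the probability that $\mathcal D_{f^\circ}(X)$ is the best treatment tends to zero as $d\to\infty$.*

Thus HOAL keeps most of the gain on layer-regular trees even when it almost never selects the best treatment. On general trees the intercept correction is needed.

Theorem 1 also applies to estimated effects. The *Bayes gain* of a learning procedure is its gain averaged over the prior and the trial.

**Corollary 1.** *In the setting of Subsection 2.3, for every tree, kernel, covariate distribution and sample size, the Bayes gain of $\hat{\mathcal D}_h$ is at least $\sqrt{1-\delta^{-2h}}$ times that of any procedure.*

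The competing procedure may use all the data in any way, and need not be top–down.

### 3.2. Dependent effects

**Assumption 2.** *Each sibling group has the same law as in the isotropic model. The dependence between groups is arbitrary.*

**Theorem 2.** *There is a universal constant $C$ for which the following hold.*

1. *If $\delta>2$, then under Assumption 2 every tree satisfies*
$$\mathcal G_1\ge\Big(1-\frac2\delta\Big)\mathcal G^*-C\qquad\text{and}\qquad \mathcal G_1\ge\frac{1-2/\delta}{1+2C}\,\mathcal G^* .$$
2. *For every $\delta>1$, $h\ge1$ and $\epsilon>0$, there are a tree and a law satisfying Assumption 2, with $\mathrm{Cov}\,f^\circ(X)=I_K$, such that*
$$\mathcal G^*\ge1/\epsilon\qquad\text{and}\qquad\mathcal G_h\le\{(1-2/\delta)_++\epsilon\}\,\mathcal G^*.$$

A positive fraction can therefore be guaranteed under Assumption 2 if and only if $\delta>2$. Lookahead changes neither this threshold nor the coefficient $1-2/\delta$. The condition $\delta^2\ge2\sqrt2+2$, imposed in [5, 6] for geometric reasons, places the embedding just above the threshold. At $\delta=\sqrt5$ the coefficient is $0.106$, against $0.894$ in the isotropic model, although the covariance matrices are the same.

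### 3.3. Non-Gaussian effects

Let $e(n)=E\max_{i\le n}Y_i$, where the $Y_i$ are independent copies of the variable in (2.1).

**Theorem 3.** *Fix $\delta>1$, $h\ge1$ and a symmetric law with unit variance in (2.1). The infimum of $\mathcal G_h/\mathcal G^*$ over trees is positive if and only if*
$$\sup_{n\ge2}\frac{e(n^2)}{e(n)}<\infty.\tag{3.1}$$

Condition (3.1) involves neither $\delta$ nor $h$. It holds for bounded laws and for Weibull tails of any shape, and it fails for lognormal and polynomial tails. It is an analogue for maxima of the regular moment growth used by Latała and Tkocz [10] to study suprema of canonical processes.

## 4. Illustration with a type 2 diabetes hierarchy

We evaluate the correction on the tree in [6, Section 5], in the isotropic model with $\delta=\sqrt5$. This is a model calculation and uses no patient data. The root separates GLP-1 receptor agonists from insulin. Insulin has three subclasses, of which long-acting insulin contains two drugs.

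Recursion (2.2) with $h=1$ gives $B_{\text{long-acting}}=\sqrt{2/\pi}/5\approx0.160$ and $B_{\text{insulin}}\approx0.523$. The corrected rule therefore chooses GLP-1 only when its expected reward exceeds the insulin class average by more than $0.523$. The gain rises from $1.056$ to $1.087$. By Theorem 1, no ITR gains more than $1.22$.

## 5. Discussion

The geometry of the exact label embedding gives the top–down strategy a guarantee without a dominating path. In these results $\delta$ describes how fast the treatment effects decay, so increasing the tuning constant alone does not improve the guarantee.

The sharpness statements concern $h$-layer rules. A decision function that encodes deep contrasts in its upper coordinates can do better, and a nonlinear one can represent any ITR. We have not determined the best constant for all affine functions of $f^\circ$, nor for jointly Gaussian effects that are correlated across sibling groups. We also do not know whether the additive constant in Theorem 2 can be removed.

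## Appendix A: Proof of conclusions in Section 2

*Proof of Proposition 1.* Let $d$ be the depth of the tree. Extend each leaf to depth $d$ by a chain of only children with zero increments. For later use, allow constant terminal rewards $W_a=B_a=\mu_a$.

Let $u_0,\dots,u_d$ be the path of an $h$-layer rule. Since $u_m$ is $\mathcal F_{m+h-1}$-measurable,
$$E(S_{u_m}+W_{u_m})=E(S_{u_m}+B_{u_m})\le E(S_{u_{m-1}}+W_{u_{m-1}}).$$
Hence $E(S_{u_d}+\mu_{u_d})\le EW_o$. The stated rule is an $h$-layer rule and attains equality at each step.

The last assertion follows by induction from the leaves. Under independence, passing from $W_v$ to $B_v$ integrates out the increments exactly $h$ generations below $v$. □

## Appendix B: Proof of conclusions in Section 3

We use the following standard Gaussian facts [2, Chapter 2].

- *Sudakov–Fernique inequality.* If Gaussian vectors $G,G'$ have equal means and $E(G_i-G_j)^2\le E(G_i'-G_j')^2$ for all $i,j$, then $E\max_iG_i\le E\max_iG_i'$.
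- *Concentration.* A maximum $M$ of jointly Gaussian variables with unit variances satisfies $\mathrm{Var}\,M\le1$ and $P(M<EM-t)\le e^{-t^2/2}$.
- *Maxima.* Put $\psi(n)=\sqrt{2\log n}$. The expected maximum of $n$ centered Gaussian variables with variances at most one is at most $\psi(n)$. For independent standard normals, $e(n)\ge\psi(n)-C_1$ with $C_1$ universal.

The next lemma is also known. Its proof is the Brownian argument that goes back to [4].

**Lemma S1.** *Let $g$ be a standard normal vector, $F$ a $\sigma$-Lipschitz function and $\gamma\sim N(0,1)$. Then $E\phi(F(g)-EF(g))\le E\phi(\sigma\gamma)$ for every convex $\phi$.*

*Proof.* Let $\beta$ be a Brownian motion with semigroup $P_t$. By Itô's formula, $F(\beta_1)-EF(\beta_1)=\int_0^1\langle a_t,d\beta_t\rangle$, where $a_t=\nabla P_{1-t}F(\beta_t)$ has norm at most $\sigma$. Add $\int_0^1(\sigma^2-\|a_t\|^2)^{1/2}d\beta'_t$, with $\beta'$ an independent real Brownian motion. By Lévy's characterization, the sum is $N(0,\sigma^2)$. Its conditional mean given $\beta$ is $F(\beta_1)-EF(\beta_1)$, so Jensen's inequality applies. □

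### B.1. Proof of Theorem 1 and Remark 1

*The inequality.* Put $\kappa=(1-\delta^{-2h})^{-1/2}$, so that $\kappa^2\delta^{-2h}=\kappa^2-1$. We show that an $h$-layer rule facing increments $\kappa Z$ earns at least as much as the prophet facing $Z$.

Extend the leaves as in Appendix A, which preserves Assumption 1. Let $W^\kappa,B^\kappa$ be defined by (2.2) with increments $\kappa Z$ and terminal rewards $\mu_a\ge0$. Set
$$\Phi_m=E\max_{|u|=m}(S_u+W_u^\kappa),\qquad 0\le m\le d,$$
where $S_u$ is the sum of the original increments. We claim that $\Phi_m\le\Phi_{m-1}$.

Condition on $\mathcal F_{m+h-1}$. For $|u|=m$, the variable $W_u^\kappa$ is then a function of the increments $Z_w$ exactly $h$ generations below $u$. These variables $W_u^\kappa$ are conditionally independent, with means $B_u^\kappa$.

Unrolling (2.2) $h$ times expresses $W_u^\kappa$ in terms of the $\kappa Z_w$ through three operations: adding quantities that do not involve this layer, taking maxima, and integrating over deeper layers. Thus $W_u^\kappa$ is $\kappa$-Lipschitz in $(Z_w)$ for the supremum norm. Write $Z_w=\langle a_w,g\rangle$ with $g$ standard normal and $\|a_w\|=s_w\le\delta^{-h}s_u$. Then $W_u^\kappa$ is $\kappa\delta^{-h}s_u$-Lipschitz in $g$. If $m+h>d$, this holds trivially.

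The maximum is convex in each argument, so Lemma S1 can be applied to one $u$ at a time. With independent standard normals $\gamma_u$, it gives
$$\Phi_m\le E\max_{|u|=m}\Big\{S_{\mathrm{Par}(u)}+B_u^\kappa+Z_u+\sqrt{\kappa^2-1}\,s_u\gamma_u\Big\}.\tag{B.1}$$

Now condition on all increments outside depth $m$. This fixes $S_{\mathrm{Par}(u)}+B_u^\kappa$ and leaves the joint law of the $Z_u$ and $\gamma_u$ unchanged. Distinct nodes $u,u'$ at depth $m$ have $EZ_uZ_{u'}\le0$. Therefore
$$E(Z_u-Z_{u'})^2+(\kappa^2-1)(s_u^2+s_{u'}^2)\le\kappa^2E(Z_u-Z_{u'})^2 .$$
By the Sudakov–Fernique inequality, the right side of (B.1) is at most
$$E\max_{|u|=m}\{S_{\mathrm{Par}(u)}+B_u^\kappa+\kappa Z_u\}=E\max_{|v|=m-1}(S_v+W_v^\kappa)=\Phi_{m-1}.$$
This proves the claim.

By Appendix A, $\Phi_0=E(\mu_{\mathcal D}+\kappa S_{\mathcal D})$ for some $h$-layer rule $\mathcal D$. Since $\mu\ge0$,
$$E\max_a(\mu_a+S_a)=\Phi_d\le\Phi_0\le\kappa\,E(\mu_{\mathcal D}+S_{\mathcal D}).$$
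Taking $\mu=0$ gives the inequality in Theorem 1. For nonzero means, apply this to the centered increments with $\mu_a=ES_a-\min_{a'}ES_{a'}$.

*Sharpness.* Fix $d>h$. Give the root $n$ children, and give every other node at depth less than $d$ two children. Put $\sigma_m^2=\sum_{j\le m}L_j^2$.

Select one leaf below each child of the root. The resulting $S_a$ have variance $\sigma_d^2$ and nonpositive correlations. The Sudakov–Fernique inequality gives $\mathcal G^*\ge\sigma_de(n)$.

For an $h$-layer rule with path $(u_m)$, we have $ES_{u_h}\le\sigma_h\psi(n2^{h-1})$. For $m>h$, the node $u_1$ is independent of the increments at depth $m$, and it has $2^{m-1}$ descendants there. Hence $EZ_{u_m}\le L_m\psi(2^{m-1})$, a bound free of $n$. It follows that
$$\limsup_{n\to\infty}\mathcal G_h/\mathcal G^*\le\sigma_h/\sigma_d .$$
As $d\to\infty$, the right side tends to $\sqrt{1-\delta^{-2h}}$ if $\delta>1$, and to zero if $\delta\le1$. □

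### B.2. Proof of Proposition 2

(1) On a layer-regular tree with $h=1$, siblings have equal $B_c$, so $\mathcal G(\mathcal D_{f^\circ})=\mathcal G_1$. The trees used for sharpness above are layer-regular.

(2) Give the root $n$ children, one of which has $n'$ children while the others are leaves. With $\bar e(q)=\sqrt{q/(q-1)}\,e(q)$, we have
$$\mathcal G(\mathcal D_{f^\circ})=\bar e(n)+\frac{\bar e(n')}{n\delta},\qquad \mathcal G^*\ge\frac{\bar e(n')}{\delta}.$$
Let $n'\to\infty$ and then $n\to\infty$.

(3) Let $p_d$ be the probability in question and $M_d=\max_aS_a\ge0$. Theorem 1 bounds $EM_d$ by a constant $A$ free of $d$.

The first increments are $\pm g$, with $g$ standard normal. After multiplication by $\delta$, the maxima in the chosen and rejected subtrees are independent copies $M,M'$ of $M_{d-1}$, independent of $g$. The rule succeeds only if it succeeds within the chosen subtree and $M'\le M+2\delta|g|$.

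Every sibling group contains a nonnegative increment. Thus $M'\ge|g'|$, where $\pm g'$ are the rescaled first increments of the rejected subtree. By Markov's inequality, for every $t>0$,
$$p_d\le p_{d-1}-P(|g'|>t+2\delta|g|)\,(p_{d-1}-A/t)_+ .$$
So $p_d$ decreases to a limit that is at most $A/t$ for every $t$. □

### B.3. Proof of Corollary 1

Fix $v$, and let $\Pi$ be the centering matrix of order $q_v$. In stratum $i$, the vector $(\bar R_{c,i}-\bar R_{v,i})_c$ equals $(Z_c(x_i))_c$ plus a Gaussian error with covariance $\tau^2q_v\Pi/\{n_i\nu(v)\}$.

The errors for different $v$ are orthogonal contrasts of the outcome errors. They are therefore independent of each other, of the stratum means, and of the residuals within treatment arms. The last two do not involve $f^\circ$.

Under the prior, the sibling groups are independent, with covariance $k(x,x')L_{|v|+1}^2q_v\Pi/(q_v-1)$. Gaussian conditioning shows that (2.3) is the posterior mean of $Z_c(x)$. It also shows that the groups of $\hat Z(x)$ are independent and centered Gaussian. The covariance of group $v$ is its covariance in the isotropic model multiplied by
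$$\omega_v(x)=k_x^\top(H+\lambda_vN^{-1})^{-1}k_x .$$
For a nonleaf child $c$ of $v$,
$$\lambda_c/\lambda_v=\delta^2(q_c-1)q_v/(q_v-1)\ge1,$$
so $\omega_c(x)\le\omega_v(x)$. Hence $\hat Z(x)$ satisfies Assumption 1.

Conditioning on the data shows that a procedure $\tilde{\mathcal D}$ has Bayes gain $E\sum_{u\preceq\tilde{\mathcal D}(x)}\hat Z_u(x)$ at $x$. This is at most $E\max_a\sum_{u\preceq a}\hat Z_u(x)$. Apply Theorem 1 at each $x$ and integrate. □

### B.4. A ranking of the nodes

The remaining guarantees use weighted union bounds, as in chaining [13], with weights determined by the following ranking.

Let $\varphi$ be a nondecreasing function with $\varphi(1)=0$. Set $U_a=0$ at the leaves. At a nonleaf node $v$, order the children so that $U_{c_1}\ge\dots\ge U_{c_{q_v}}$, and give $c_i$ the rank $r(c_i)=i$. Define
$$U_v=\max_i\{U_{c_i}+L_{|v|+1}\varphi(i)\},$$
and let $i_v$ be a maximizer. Let $\mathcal D^U$ be the one-layer rule that moves from $v$ to the node with the largest increment among $c_1,\dots,c_{i_v}$.

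Every child $c$ satisfies $U_v\ge U_c+L_{|c|}\varphi(r(c))$. Every child available to $\mathcal D^U$ satisfies $U_v\le U_c+L_{|c|}\varphi(i_v)$. Summing along a path $(u_m)$ with ranks $r_m=r(u_m)$ gives
$$\sum_mL_m\varphi(r_m)\le U_o\quad\text{for every path},\tag{B.2}$$
$$\sum_mL_m\varphi(i_{u_{m-1}})\ge U_o\quad\text{for every path of }\mathcal D^U.\tag{B.3}$$

### B.5. Proof of Theorem 2

Put $\rho=1/(\delta-1)$. Then $\sum_{m>j}L_m=\rho L_j$ and $(1-\rho)/(1+\rho)=1-2/\delta$.

*Part 1.* Use the ranking with $\varphi=\psi$, and put $t_u=\sum_{w\preceq u}\{\psi(r(w))+2\}$, with $t_o=0$. Note that
$$\sum_{i\ge1}e^{-(\psi(i)+2)^2/2}\le e^{-2}\Big(1+\int_1^\infty x^{-1}e^{-2\psi(x)}dx\Big)=\tfrac54e^{-2}<\tfrac12 .$$
A node is determined by its sequence of ranks, and $t_u^2\ge\sum_{w\preceq u}\{\psi(r(w))+2\}^2$. Hence $\sum_ue^{-t_u^2/2}\le2$.

For a nonleaf node $v$, let $N_v=\max_{i\le i_v}Z_{c_i}/L_{|v|+1}$. By (2.1), $EN_v\ge e(i_v)\ge\psi(i_v)-C_1$. Let $T$ be the smallest nonnegative number such that, for all $u$ and $v$,
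$$Z_u/L_{|u|}\le t_u+T,\qquad N_v\ge\psi(i_v)-C_1-t_v-T .$$
Each inequality involves a single sibling group. Concentration and a union bound give $P(T>t)\le4e^{-t^2/2}$ under any dependence, so $ET\le6$.

By (B.2), every leaf satisfies
$$S_a\le\sum_mL_m\Big\{\sum_{j\le m}\psi(r_j)+2m+T\Big\}\le(1+\rho)U_o+\sum_{m\ge1}L_m(2m+T).$$
By (B.2) and (B.3), the leaf selected by $\mathcal D^U$ satisfies
$$S_a\ge\sum_mL_m\Big\{\psi(i_{u_{m-1}})-\sum_{j<m}\psi(r_j)-C_1-2m-T\Big\}\ge(1-\rho)U_o-\sum_{m\ge1}L_m(C_1+2m+T).$$
For $\delta>2$ we have $L_m\le2^{1-m}$, so both remainders have universally bounded expectations. Eliminating $U_o$ gives the first inequality.

The rule $\mathcal D_{f^\circ}$ collects only nonnegative increments, and the first has mean at least $e(2)>1/2$. Thus $C\le2C\mathcal G_1$, which gives the second inequality.

*Part 2.* We construct $n$ branches. In one hidden branch, each large increment is reinforced by the increments below it. In the others, it is cancelled as far as possible.

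**Step 1: the tree.** A *comb of length $\ell$* below a node is a descending chain of $\ell$ nodes, called its spine, each of which has exactly one sibling, a leaf.

Give the root $n$ children, each followed by a comb of length $h$. Call this part the prefix. Then add $J$ stages. In stage $i$, every current spine end receives $q_i$ children, each followed by a comb of length $\ell$.

Let $m_i$ be the depth of these children. Choose $q_i$ so that $1\le L_{m_i}e(q_i)\le2$. This is possible because $e(q)$ is unbounded and increases by less than one at each step. Put
$$\Lambda=\sum_{i\le J}L_{m_i}e(q_i)\ge J .$$

**Step 2: two families of signs.** Let $w_0=1$ and $w_j=w_{j-1}+\varepsilon_j\delta^{-j}$, where $\varepsilon_j=-1$ if $w_{j-1}\ge0$ and $\varepsilon_j=1$ otherwise. If $\delta>2$, then $w_\ell\to1-\rho$. If $\delta\le2$, induction gives $|w_j|\le\delta^{-j}$. Thus, as $\ell\to\infty$,
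$$|w_\ell|\to(1-\rho)_+,\qquad p_\ell:=\sum_{j=0}^\ell\delta^{-j}\to1+\rho .$$

The second family extends the textbook example of dependent but uncorrelated normals. Let $Y\sim N(0,1)$. Divide $[0,\infty)$ into $2^\ell$ intervals $A$ with equal values of $E\{Y^2I(|Y|\in A)\}$. Assign the elements of $\{\pm1\}^\ell$ to them bijectively, giving $(1,\dots,1)$ to the unbounded interval $[\theta,\infty)$. This defines sign functions $\chi_1,\dots,\chi_\ell$. The variables
$$Y,\quad \chi_1(|Y|)Y,\quad\dots,\quad\chi_\ell(|Y|)Y$$
are standard normal and pairwise uncorrelated. They coincide when $|Y|\ge\theta$.

**Step 3: the law.** Give the prefix the increments of the isotropic model. Independently, draw a uniform index $I\in\{1,\dots,n\}$ and standard normals $Y_{i,c}$, for $i\le J$ and $c\le q_i$. Draw also an independent random sign $\zeta_v$ for each node $v$ at which a stage begins.

If $v$ begins stage $i$, define the increments of its children by (2.1), using the variables $y=\zeta_vY_{i,c}$. The $j$th spine node below child $c$ receives
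$$L_{m_i}\delta^{-j}\chi_j(|y|)\,y\ \text{ in branch }I,\qquad \varepsilon_jL_{m_i}\delta^{-j}\chi_j(|y|)\,y\ \text{ in the other branches}.$$
Its sibling receives the opposite value.

Assumption 2 holds, also conditionally on $I$. Increments attached to different nodes $v$ are uncorrelated with each other and with the prefix, because of the signs $\zeta_v$. Different sibling groups attached to the same $v$ are uncorrelated by Step 2 and the independence of the $Y_{i,c}$. Hence $\mathrm{Cov}\,f^\circ(X)=I_K$.

**Step 4: the gains.** Define
$$\Gamma_i=2\rho\theta+\max_c\Big|\sqrt{\tfrac{q_i}{q_i-1}}\,(Y_{i,c}-\bar Y_i)-Y_{i,c}\Big|,$$
$$H_i=\big|\max_cY_{i,c}-e(q_i)\big|+\big|\max_c(-Y_{i,c})-e(q_i)\big| .$$
Since $\sqrt{q/(q-1)}-1\le1/q$, we have $E\Gamma_i\le2\rho\theta+2$. By concentration, $EH_i\le2$.

A path that completes stage $i$ collects $L_{m_i}p_\ell y$ in branch $I$ and $L_{m_i}w_\ell y$ elsewhere, up to an error of at most $L_{m_i}\Gamma_i$. A path that ends inside stage $i$ collects at most $L_{m_i}\{(1+\rho)|y|+\Gamma_i\}$ there. Every child has $|y|\le e(q_i)+H_i$, and every group has a child with $y\ge e(q_i)-H_i$. Put
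$$\Delta=\max_{u\text{ in the prefix}}|S_u|+2(1+\rho)+\sum_{i\le J}L_{m_i}\{\Gamma_i+(1+\rho)H_i\}.$$
It follows that the maximum of $S_a$ in branch $I$ is within $\Delta$ of $p_\ell\Lambda$. Every other leaf has $S_a\le|w_\ell|\Lambda+\Delta$. Moreover, $E\Delta$ is bounded uniformly in $J$.

The first choice of an $h$-layer rule depends only on the prefix, so it equals $I$ with probability $1/n$. Therefore
$$\mathcal G^*\ge p_\ell\Lambda-E\Delta,\qquad\mathcal G_h\le(p_\ell/n+|w_\ell|)\Lambda+E\Delta .$$
Choose $n$ and $\ell$ so that $1/n+|w_\ell|/p_\ell<(1-2/\delta)_++\epsilon$, and then take $J$ large. □

### B.6. Proof of Theorem 3

*Necessity.* Take the complete $n$-ary tree of depth $d=2h+1$. Select one leaf in each of its $n^{2h}$ bottom sibling groups, and condition on the variables $Y_a$ of these leaves. Jensen's inequality gives
$$\mathcal G^*\ge L_d\sqrt{1-1/n}\;e(n^{2h}).$$

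For an $h$-layer rule, the node $u_{(m-h)_+}$ is independent of the increments at depth $m$. It has at most $n^h$ descendants there. Each of their increments is at most $\sqrt2L_m$ times the range of their variables $Y_c$. Hence $\mathcal G_h\le2\sqrt2\,e(n^h)\sum_mL_m$.

A positive infimum thus gives a constant $A$ with $e(n^{2h})\le Ae(n^h)$ for all $n\ge2$. For $n'\ge2^h$, choose $n\ge2$ with $n^h\le n'\le n^{2h}$. Then
$$e(n'^2)\le e(n^{4h})\le A^2e(n^h)\le A^2e(n').$$
Since $e(2)>0$, condition (3.1) follows.

*Sufficiency.* It suffices to treat $h=1$. Use the ranking with $\varphi=e$. By independence, the rule $\mathcal D^U$ collects at $v$ an increment with conditional mean at least $L_{|v|+1}e(i_v)$. So (B.3) gives $\mathcal G_1\ge U_o$. As before, $\mathcal G_1\ge e(2)>0$. It remains to show that $\mathcal G^*\le A(U_o+1)$ for a constant $A$ free of the tree.

Let $\hat e(n)=E\max_{i\le n}|Y_i|\le\sqrt n$. Symmetry and $E|Y|\le2e(2)$ give, for $n\ge2$,
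$$e(n)\le\hat e(n)\le2e(n)+E|Y|\le4e(n).$$
Iterating (3.1), we obtain $\beta>0$ such that
$$\hat e(n^p)\le(2p)^\beta\hat e(n)\qquad\text{for integers }n\ge2,\ p\ge1.\tag{B.4}$$

For $t=2\hat e(n)$, Markov's inequality gives $P(\max_{i\le n}|Y_i|\le t)\ge1/2$. The disjoint events on which exactly one $|Y_i|$ exceeds $t$ then yield $\hat e(n)\ge(n/2)E(|Y|-t)_+$. Hence
$$E\{|Y|-2\hat e(n)\}_+\le2n^{-1/2}.$$
By Jensen's inequality, the same bound holds with $\bar Y_v$ in place of $Y$.

Put $n_u=\prod_{w\preceq u}(r(w)+1)^4$. From (2.1),
$$E\{|Z_u|/L_{|u|}-4\sqrt2\,\hat e(n_u)\}_+\le4\sqrt2\,n_u^{-1/2}.$$
Also $\sum_{|u|=m}n_u^{-1/2}\le\{\sum_{i\ge1}(i+1)^{-2}\}^m\le1$. Therefore
$$\mathcal G^*\le4\sqrt2\Big\{\max_a\sum_{u\preceq a}L_{|u|}\hat e(n_u)+\sum_{m\ge1}L_m\Big\}.\tag{B.5}$$

Fix a path $(u_m)$ with ranks $r_m$. Since $\sum_{p\ge1}p^{-2}<2$,
$$n_{u_m}\le\max_{j\le m}(r_j+1)^{8(m-j+1)^2}.$$
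Combining this with (B.4) and $\hat e(r+1)\le4\{e(r)+1\}$ gives
$$\sum_mL_m\hat e(n_{u_m})\le4\Big\{\sum_{p\ge1}\delta^{1-p}(16p^2)^\beta\Big\}\sum_jL_j\{e(r_j)+1\}.$$
The series in $p$ converges because $\delta>1$. By (B.2), the last sum is at most $U_o+\delta/(\delta-1)$. Substitution in (B.5) gives the required bound. □
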